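# A Sharp Lipschitz Threshold for Label Leakage in Equalized-Odds Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean fairness layer of Troxell, Roemer and Montúfar (2026) projects each batch of predictions onto a constraint set and is 1-Lipschitz. One of the criteria proposed for it, expected equalized odds, depends on the true labels. We show that a network trained through the layer can read those labels, and we determine how much stability must be given up to prevent this.

We consider squared loss, stratified batches, networks that see the protected group, and layers that leave fair batches unchanged. For binary labels and $m\ge2$ disjoint groups, the critical Lipschitz constant is
$$L_*=\sqrt{\frac{\operatorname{Var}(Y)}{\min_s \Pr(S=s)\operatorname{Var}(Y\mid S=s)}}\ \ge\ \sqrt m .$$
At tolerance $\epsilon<1/2$, there is a distribution on which every fair predictor has risk at least $(1-2\epsilon)^2\operatorname{Var}(Y)$, yet every permutation-equivariant layer with constant below $L_*$ admits training loss at most $\epsilon^2/4$. At $L_*$ we construct a layer whose training loss bounds the risk of a fair, label-free predictor on every distribution, up to a factor that tends to one as the group–label cells grow. With three outcomes or two overlapping attributes, the worst-case constant is $\Theta(1/\epsilon)$ for bounded scores, nearly balanced cells and large batches.

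## 1 Introduction

### 1.1 Motivation

Troxell et al. (2026) append a convex optimization layer to a network so that every batch of outputs satisfies a fairness criterion. The loss is evaluated after the layer. Their Theorem 4.1 and Corollary 4.2 show that the Euclidean layer never amplifies gradients.

One of their three criteria is expected equalized odds (their equation (4)), which compares groups among individuals with the same label. The layer must then be given the labels. It uses them only to decide which scores to average, but that is enough to reveal them.

Take two groups of equal size with base rates $0.6$ and $0.4$. Let the network ignore all features and output $3$ on the first group and $-2$ on the second. At zero tolerance, the layer replaces these scores by their mean within each label class:
$$\text{positives: } 0.6\cdot3+0.4\cdot(-2)=1,\qquad \text{negatives: } 0.4\cdot3+0.6\cdot(-2)=0 .$$
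The output is perfectly fair and perfectly accurate, although the network has learned nothing about any individual. We ask whether another layer can avoid this, and at what cost in stability.

### 1.2 Background

**Constraint Layers.** Differentiable projections enforce general hard constraints (Min & Azizan, 2024) and group-mean constraints on graph representations (Kariotakis & Konar, 2026). Radial maps are an alternative (Tordesillas et al., 2023; Schneider & Kuhn, 2026), and Theorem 5.2 uses that idea. The closest work is Troxell et al. (2026). Our results contradict none of their theorems, and their experiments do not use equalized odds.

**Equalized Odds.** Hardt et al. (2016) introduced the criterion and enforced it by degrading predictions for the better-predicted group. Our construction in Section 4 follows the same principle. Woodworth et al. (2017) studied a moment relaxation. It is known that noise confined to one group can force a fair rule to ignore the data (see, for example, van Rooyen, 2026), and our hard distributions use this effect.

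Rezaei et al. (2020) train a label-conditioned fair predictor. They note that such conditioning appears to admit a trivial solution, and explain that their construction avoids it. Buyl et al. (2024) use the distance to a fair projection as a penalty. Their loss is evaluated on raw scores, so our lower bounds do not apply to it.

**Leakage.** Networks have been observed to exploit batch statistics (He et al., 2020) and unintended supervision in an optimization layer (Chang et al., 2020). We know of no earlier result that relates such leakage to the Lipschitz constant of a layer.

### 1.3 Goals for Label-Dependent Layers

Troxell et al. ask for (G1) guaranteed fairness, (G2) end-to-end training and (G3) compatibility with any architecture. Their analysis also provides (G4) stability, meaning a small Lipschitz constant. We add (G5) soundness: a small training loss should imply that some fair predictor achieves a small loss without seeing the labels. This paper quantifies the conflict between (G4) and (G5).

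### 1.4 Contributions

We work with stratified batches, squared loss, and networks that see the group. Items 1–3 concern binary labels and disjoint groups.

1. If base rates differ, every symmetric layer in the strongly convex family of Troxell et al. lets a network reproduce the labels, up to the tolerance, from the group alone (Theorem 3.1).
2. For equivariant layers that fix fair batches, we prove a worst-case collapse at every Lipschitz constant below $L_*$. We construct a layer at $L_*$ that is sound up to a finite-batch factor (Theorems 4.1 and 4.2).
3. At zero tolerance we find the whole trade-off, up to the same factor. It is a step function for equivariant layers, and it grows linearly in $L^2$ up to $L_*$ for general layers (Corollary 4.3).
4. With three outcomes or two overlapping attributes, the worst-case cost of soundness is $\Theta(1/\epsilon)$ for bounded scores, nearly balanced cells and large batches (Theorems 5.1 and 5.2).

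## 2 Equalized-Odds Layers

A batch has $n$ positions, each with a group $s_i\in\{1,\dots,m\}$, $m\ge2$, and a label $y_i\in\{0,1\}$. The *cell* $(s,c)$ consists of the $n_{sc}$ positions with group $s$ and label $c$. We assume $\nu:=\min_{s,c}n_{sc}\ge2$. We use the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm. This normalization does not affect Lipschitz constants.

A *population* $\mathcal D$ is a law of $(X,S,Y)$ with $\Pr(S=s,Y=c)=\pi_{sc}:=n_{sc}/n$. Batches are stratified: the features $X_i$ are drawn independently from $\mathcal D(\cdot\mid s_i,y_i)$. A *network* is any square-integrable function $f(X,S)$, and its raw scores are $z_i=f(X_i,s_i)$.

Write $\bar w_{sc}$ for the mean of $w\in\mathbb R^n$ on a cell. For $\epsilon\ge0$ the constraint set is
$$\mathcal C_\epsilon=\{w:\ |\bar w_{sc}-\bar w_{tc}|\le\epsilon\ \text{ for all } s,t,c\}.$$
For $m=2$ this is the batch form of equation (4) of Troxell et al. with one protected attribute.

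A *layer* is any map $g:\mathbb R^n\to\mathcal C_\epsilon$. It may depend on all groups and labels in the batch. We call it

- *faithful* if $g(z)=z$ for all $z\in\mathcal C_\epsilon$;
- *equivariant* if it commutes with permutations of positions within cells.

The Euclidean projection $\Pi$ onto $\mathcal C_\epsilon$ has both properties and is 1-Lipschitz.

The training loss and the label-free risk are
$$J_g(f)=\mathbb E\|g(z)-y\|^2,\qquad R(f)=\mathbb E\big(f(X,S)-Y\big)^2 .$$
The expectation in $J_g$ is over fresh batches, so memorization plays no role. A network is *$\epsilon$-fair* if $\mathbb Ez\in\mathcal C_\epsilon$, that is, if it satisfies expected equalized odds in the population. Let $\mathrm{OPT}(\mathcal D)$ be the infimum of $R$ over $\epsilon$-fair networks. The *soundness* of a layer is
$$\operatorname{snd}(g)=\inf_{\mathcal D:\ \mathrm{OPT}(\mathcal D)>0}\ \inf_f\ \frac{J_g(f)}{\mathrm{OPT}(\mathcal D)} .$$
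Soundness near one means that the training loss never reports much more accuracy than a fair predictor can deliver.

Finally, let $\pi_s=\Pr(S=s)$, $p_s=\Pr(Y=1\mid S=s)$ and $\bar p=\Pr(Y=1)$. Set
$$\sigma^2=\bar p(1-\bar p),\qquad \tilde y=y-\bar p\mathbf 1,\qquad \tau_s=\frac{\pi_sp_s(1-p_s)}{\sigma^2},\qquad L_*=\Big(\min_s\tau_s\Big)^{-1/2}.$$
By the law of total variance, $\sum_s\tau_s\le1$, with equality exactly when all base rates $p_s$ agree. Hence $L_*\ge\sqrt m$.

## 3 Collapse Under End-to-End Training

Theorem 4.1 of Troxell et al. covers the layers
$$g_h(z)=\arg\min_{w\in\mathcal C_\epsilon}\{h(w)-\langle z,w\rangle\}$$
with $h:\mathbb R^n\to\mathbb R$ strongly convex. It shows that they are well defined and Lipschitz. No symmetric choice of $h$ repairs the example of Section 1.1.

**Theorem 3.1 (Reading the Labels from the Group).** *Suppose the base rates are not all equal, and let $h$ be strongly convex and invariant under permutations within cells. For any $a_0,a_1\in\mathbb R$ there is a network depending only on $S$ such that, for every population and every batch,*
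$$|g_h(z)_i-a_{y_i}|\le\epsilon\quad\text{for all } i .$$
*For $(a_0,a_1)=(0,1)$ this network has $J_{g_h}(f)\le\epsilon^2/4$.*

Appendix A.2 contains the proof. Taking $a_1=-a_0$ large also drives the cross-entropy of the output logits to zero. For the Euclidean layer, every near-minimizer of the training loss is close to a function of the group.

**Corollary 3.2 (Training Discards the Features).** *Suppose the base rates are not all equal. Suppose also that labels are noisy in every group: for some $\beta>0$ and all $s$,*
$$\mathbb E[\operatorname{Var}(Y\mid X,S)\mid S=s]\ge\beta\, p_s(1-p_s).$$
*If $J_\Pi(f)\le\inf J_\Pi+\zeta$, then*
$$\mathbb E\operatorname{Var}(f\mid S)\le\frac{\epsilon^2/2+2\zeta}{\beta}.$$

Under these assumptions and at $\epsilon=0$, every minimizer is a function of the protected attribute alone, even when the other features are highly informative.

## 4 The Stability Threshold

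We now allow arbitrary layers. Let $s_*$ minimize $\tau_s$. Let $\mathcal D_*$ be the population with $X=0$ in group $s_*$ and $X=Y$ in all other groups. For $L\ge1$ put
$$\gamma(L)=\frac{L^2-1}{L_*^2-1}.$$

**Theorem 4.1 (Collapse Below the Threshold).** *Let $0\le\epsilon<1/2$. Then $\mathrm{OPT}(\mathcal D_*)\ge(1-2\epsilon)^2\sigma^2$. Let $g$ be an $L$-Lipschitz layer that fixes $\mathcal C_0$ pointwise, with $1\le L<L_*$.*

1. *On $\mathcal D_*$, some network has $J_g(f)\le\gamma(L)\sigma^2+\epsilon^2/4$.*
2. *If $g$ is equivariant, then on $\mathcal D_*$ some network has $J_g(f)\le\epsilon^2/4$.*
3. *More generally, let $g$ be equivariant and let the population admit a binary classifier $\hat Y(X,S)$ with $\Pr(\hat Y\ne Y,\ S\ne s_*)\le\eta$. Then some network has*
$$\sqrt{J_g(f)}\le\frac\epsilon2+\frac{2L\sqrt\eta}{1-\sqrt{\gamma(L)}} .$$

The proof is in Appendix A.4. The population $\mathcal D_*$ does not depend on $g$, so tailoring the layer to the data does not help. The mechanism is that a layer with $L<L_*$ can withhold only part of the label signal that projection adds. The network compensates by rescaling and shifting its scores, and Brouwer's theorem shows that it can compensate exactly.

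To match the bound, define the *separation* of group $s$ as $d_s(w)=\bar w_{s1}-\bar w_{s0}$. Projection leaks by increasing separations. The following layer takes back the largest increase.

> **Algorithm 1: Forward pass of the layer $g_*$**
>
> **Input:** raw scores $z$, groups, labels $y$, tolerance $\epsilon$.
>
> 1. Compute the Euclidean projection $\Pi z$.
> 2. Compute $\psi(z)=\min_s d_s(z-\Pi z)$.
> 3. Return $g_*(z)=\Pi z+\psi(z)\,\tilde y$.

Steps 2 and 3 take $O(n)$ operations.

**Theorem 4.2 (Soundness at the Threshold).** *For every $\epsilon\ge0$, $g_*$ is a faithful, equivariant, $L_*$-Lipschitz layer. On every population:*

1. *For every network $f$ there are constants $a_s\in\mathbb R$ and $t_s\in[0,1]$ such that $\tilde f(x,s)=a_s+t_sf(x,s)$ is $\epsilon$-fair and*
$$R(\tilde f)\le\frac{\nu}{\nu-1}\,J_{g_*}(f).$$
*In particular, $\operatorname{snd}(g_*)\ge1-1/\nu$.*
2. *Every $\epsilon$-fair network satisfies $J_{g_*}(f)\le(1+L_*/\sqrt\nu)^2R(f)$.*

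Being Lipschitz, $g_*$ is differentiable almost everywhere, so it supports backpropagation in the same sense as $\Pi$.

Suppose $f$ minimizes $J_{g_*}$ over any model class. Then $\tilde f$ is fair and needs no labels at inference. Its risk is at most $\frac{\nu}{\nu-1}(1+L_*/\sqrt\nu)^2$ times that of any fair member of the class. Appendix A.5 gives $a_s$ and $t_s$ explicitly in terms of population averages.

**Corollary 4.3 (The Full Trade-off).** *Let $\epsilon=0$ and $L\ge1$.*

1. *Over faithful, equivariant, $L$-Lipschitz layers, the supremum of $\operatorname{snd}(g)$ is $0$ if $L<L_*$, and lies in $[1-1/\nu,\,1]$ if $L\ge L_*$.*
2. *Over all faithful $L$-Lipschitz layers, it lies between $(1-1/\nu)\min\{1,\gamma(L)\}$ and $\min\{1,\gamma(L)\}$.*

In the example of Section 1.1, $L_*=\sqrt{25/12}\approx1.44$. On the scores $3$ and $-2$ we have $\psi=-1$, and $g_*$ returns the constant $1/2$.

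## 5 Three Outcomes and Overlapping Attributes

Troxell et al. also allow several outcome regions, and several attributes that are constrained separately. In either extension, balanced cells no longer keep the cost of soundness bounded.

Now let $S$ be the vector of attributes and let $Y$ take finitely many values in $[0,1]$. Each of $M$ constraints compares the means of $w$ on two disjoint unions of cells, each containing at least $\alpha n$ positions. Let $\Gamma(w)$ be the largest absolute difference, and put $\mathcal C_\epsilon=\{w:\Gamma(w)\le\epsilon\}$. The other definitions are unchanged. We use two designs, with parameters $0<b\le1/2$ and $0<\delta\le1/8$.

- **Design A.** There are two groups, three labels $0,b,1$, and six cells of size $\nu$. The groups are compared within each label.
- **Design B.** There are two attributes $A,B\in\{\pm1\}$ and a uniform binary label independent of them. The profiles $++,\ --,\ +-,\ -+$ have masses $\frac14,\ \frac14,\ \frac14+\delta,\ \frac14-\delta$, with $\delta$ rational. The two values of each attribute are compared within each label.

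**Theorem 5.1 (Diverging Cost of Soundness).** *Let $0\le\epsilon\le\delta/40$, and let $g$ be an $L$-Lipschitz layer that fixes $\mathcal C_0\cap[0,1]^n$ pointwise. Then*
$$\sqrt{\operatorname{snd}(g)}\le\frac{10}9\Big(\sqrt{b^2+\delta}+2L\sqrt{\delta^2+\delta/\nu}\Big)\quad\text{in Design A},$$
$$\sqrt{\operatorname{snd}(g)}\le0.72+5L\delta\quad\text{in Design B}.$$

Equivariance is not assumed. In Design A at $\epsilon=0$ we may let $\delta\to0$. Every faithful Lipschitz layer then has soundness at most $(10b/9)^2<1/3$, whatever its constant and the batch size.

**Theorem 5.2 (Matching Upper Bound).** *For every constraint system as above and every $\epsilon>0$, there is a layer that fixes $\mathcal C_\epsilon\cap[0,1]^n$ pointwise and satisfies*
$$\operatorname{Lip}(g)\le1+\frac1{\epsilon\sqrt{2\alpha}},\qquad \sqrt{\operatorname{snd}(g)}\ge1-\frac{\sqrt{M/n}}{2\alpha\epsilon}.$$

Both designs have $M\le4$ and $\alpha\ge1/6$. Take $\epsilon$ small, a rational $\delta\in[40\epsilon,41\epsilon]$, and $n\ge C/\epsilon^2$ for a large absolute constant $C$. Among layers that fix the fair vectors in $[0,1]^n$, the least Lipschitz constant compatible with soundness $3/4$ is then $\Theta(1/\epsilon)$ in both designs.

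## 6 Conclusion

For expected equalized odds, a faithful 1-Lipschitz layer guarantees fair outputs, but at small tolerance its training loss can say almost nothing about achievable accuracy. With binary labels and disjoint groups, the repair costs a Lipschitz constant of exactly $L_*$ and one scalar correction after the projection. With three outcomes or overlapping attributes, the worst-case cost grows as $1/\epsilon$.

Our positive results are limited to squared loss and stratified batches. We have not analyzed the estimation of $a_s,t_s$ from a finite sample, or the behavior of gradient descent through $g_*$.

## Impact Statement

A model evaluated after a label-dependent layer can appear fair and accurate while using only the protected attribute. Audits should therefore measure the predictions that are made without access to labels. The sound layer makes the accuracy cost of equalized odds visible. It does not decide whether that criterion is appropriate.

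## A Proofs

### A.1 Preliminaries

In the setting of Section 2, decompose $\mathbb R^n=V\oplus H\oplus N$ orthogonally, where

- $V$ consists of the vectors with mean zero on every cell;
- $H=\operatorname{span}\{\mathbf 1,\tilde y\}$;
- $N$ consists of the cell-constant vectors with mean zero on each label class.

Let $P_V,P_H,P_N$ be the orthogonal projections, and let $P=P_V+P_H$. Then $\mathcal C_0=V\oplus H$ and $\mathcal C_\epsilon=\mathcal C_0+K$, where $K=N\cap\mathcal C_\epsilon$. In particular, $z-\Pi z\in N$ for all $z$.

On each label class, a vector $k\in K$ has mean zero and range at most $\epsilon$. Therefore
$$\max_i|k_i|\le\epsilon,\qquad \|k\|\le\epsilon/2 .\tag{1}$$
An equivariant layer maps cell-constant vectors to cell-constant vectors, hence into $H+K$.

Let $W(f)=\mathbb E\operatorname{Var}(f\mid S,Y)$. Independence within cells gives
$$\mathbb E\|P_Vz\|^2=\sum_{s,c}\frac{n_{sc}-1}{n}\operatorname{Var}(f\mid s,c)\ge(1-1/\nu)\,W(f).\tag{2}$$
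With $\bar d=\mathbb E[f\mid Y=1]-\mathbb E[f\mid Y=0]$, we also have
$$R(f)\ge\operatorname{Var}\big(\mathbb E[f-Y\mid Y]\big)=\sigma^2(1-\bar d)^2 .\tag{3}$$

Let $e_s\in\mathbb R^n$ equal $y_i-p_s$ on group $s$ and zero elsewhere. These vectors are cell-constant and mutually orthogonal. Direct computation gives
$$\langle e_s,\mathbf 1\rangle=0,\qquad\langle e_s,\tilde y\rangle=\|e_s\|^2=\tau_s\sigma^2,\qquad d_s(w)=\frac{\langle w,e_s\rangle}{\tau_s\sigma^2}.\tag{4}$$
For a set $U$ of groups, put $e_U=\sum_{s\in U}e_s$ and $\tau=\sum_{s\in U}\tau_s$. Since $\|\tilde y\|=\sigma$, equation (4) yields
$$P_He_U=\tau\tilde y,\qquad\|P_Ne_U\|^2=\sigma^2\tau(1-\tau).\tag{5}$$

When $\tau<1$, define for $\xi=\xi_1\mathbf 1+\xi_2\tilde y\in H$
$$T_U\xi=\xi_1\mathbf 1+\frac{\xi_2}{1-\tau}(\tilde y-e_U).$$
This vector is cell-constant. It is also constant on each group $s\in U$, because $\tilde y-e_U=p_s-\bar p$ there. By (5),
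$$P\,T_U\xi=P_HT_U\xi=\xi,\qquad\|P_NT_U\xi\|=\sigma|\xi_2|\sqrt{\frac{\tau}{1-\tau}} .\tag{6}$$

The first lemma is a standard consequence of Brouwer's theorem.

**Lemma A.1.** *If $F:H\to H$ is continuous and $\langle F(\xi),\xi\rangle\ge0$ on a circle $\|\xi\|=\rho>0$, then $F$ has a zero.*

*Proof.* Otherwise $\xi\mapsto-\rho F(\xi)/\|F(\xi)\|$ has a fixed point in the disc of radius $\rho$. This point lies on the circle and satisfies $\langle F(\xi),\xi\rangle<0$, a contradiction. ∎

**Lemma A.2.** *If $g$ is $L$-Lipschitz and fixes $\mathcal C_0$ pointwise, then $\|Pg(z)-Pz\|\le\sqrt{L^2-1}\,\|P_Nz\|$ for all $z$.*

*Proof.* Suppose $L>1$. Put $v=Pg(z)-Pz$ and $w=Pz-v/(L^2-1)\in\mathcal C_0$. Since $g(w)=w$,
$$\frac{L^4\|v\|^2}{(L^2-1)^2}=\|Pg(z)-w\|^2\le L^2\|z-w\|^2=\frac{L^2\|v\|^2}{(L^2-1)^2}+L^2\|P_Nz\|^2 .$$
Rearranging gives the claim. The case $L=1$ follows by letting $L\downarrow1$. ∎

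### A.2 Proof of Theorem 3.1

**Step 1: Reduction to the plane $H$.** Let $U$ contain all groups. The base rates differ, so $\tau<1$. Every $T_U\xi$ is then the score vector of a network depending only on $S$. The layer $g_h$ is continuous, and it is equivariant because the minimizer is unique.

Let $a=(a_{y_i})_i\in H$ and $F(\xi)=P_Hg_h(T_U\xi)-a$. If $F(\xi)=0$, then $g_h(T_U\xi)-a\in K$, and (1) gives both claims. It remains to find a zero.

**Step 2: Existence of a zero.** Fix $\xi\ne0$ and write $w=g_h(T_U\xi)=P_Hw+k$ with $k\in K$. The point $w'=a+\xi/\|\xi\|+k$ is feasible, and $w-w'\in H$. By (6) and the optimality of $w$,
$$\langle\xi,F(\xi)\rangle-\|\xi\|=\langle T_U\xi,\,w-w'\rangle\ge h(w)-h(w').$$
The function $h$ is continuous and bounded below, and $\|w'\|\le\|a\|+1+\epsilon$. So the right side is bounded below independently of $\xi$. Lemma A.1 applies on a large circle. ∎

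### A.3 Proof of Corollary 3.2

Condition on $S=s$. Since $Y$ is binary and $\operatorname{Cov}(f,Y)=\operatorname{Cov}(f,\mathbb E[Y\mid X])$, Cauchy–Schwarz gives
$$\operatorname{Var}(\mathbb E[f\mid Y])=\frac{\operatorname{Cov}(f,Y)^2}{\operatorname{Var}Y}\le\operatorname{Var}(f)\,\frac{\operatorname{Var}(\mathbb E[Y\mid X])}{\operatorname{Var}Y}\le(1-\beta)\operatorname{Var}(f).$$
Subtracting from $\operatorname{Var}(f)$ and averaging over groups gives $W(f)\ge\beta\,\mathbb E\operatorname{Var}(f\mid S)$.

Since $P_V\Pi z=P_Vz$ and $P_Vy=0$, inequality (2) gives $J_\Pi(f)\ge W(f)/2$. Theorem 3.1 with $h=\frac12\|\cdot\|^2$ gives $J_\Pi(f)\le\epsilon^2/4+\zeta$. The three inequalities prove the claim. ∎

### A.4 Proof of Theorem 4.1

**Step 1: The fair optimum.** On $\mathcal D_*$, every network is constant on group $s_*$. If it is $\epsilon$-fair, all its cell means lie within $\epsilon$ of that constant. Thus $\bar d\le2\epsilon$, and (3) gives the bound on $\mathrm{OPT}$.

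**Step 2: Arbitrary layers.** Take $U=\{s_*\}$, so that $\tau=L_*^{-2}\le1/2$. Write $T=T_U$ and $\gamma=\gamma(L)<1$. On $\mathcal D_*$, every $T\xi$ is the score vector of a network. Since $\tau/(1-\tau)=1/(L_*^2-1)$, Lemma A.2 and (6) give
$$\|Pg(T\xi)-\xi\|\le\sqrt\gamma\,\sigma|\xi_2|\le\sqrt\gamma\,\|\xi\| .\tag{7}$$
Take $\xi=y$, for which $\xi_2=1$. The component $P_Ng(Ty)$ lies in $K$. By (1) and (7), $\|g(Ty)-y\|^2\le\gamma\sigma^2+\epsilon^2/4$. This proves part 1.

**Step 3: Equivariant layers.** Let $F(\xi)=P_Hg(T\xi)-y$. By (7),
$$\langle F(\xi),\xi\rangle\ge(1-\sqrt\gamma)\|\xi\|^2-\|y\|\,\|\xi\| ,$$
which is positive on a large circle. Lemma A.1 gives $\xi$ with $P_Hg(T\xi)=y$. By equivariance $g(T\xi)-y\in K$, so $\|g(T\xi)-y\|\le\epsilon/2$. This proves part 2.

**Step 4: Imperfect features.** For this $\xi$, (7) gives $\sigma|1-\xi_2|\le\|y-\xi\|\le\sqrt\gamma\,\sigma|\xi_2|$. Hence $|\xi_2|\le1/(1-\sqrt\gamma)$. Let $\phi=p_{s_*}$ on group $s_*$ and $\phi=\hat Y$ elsewhere, and set
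$$f=\xi_1+\frac{\xi_2}{1-\tau}(\phi-\bar p).$$
Its scores differ from $T\xi$ only at misclassified positions outside $s_*$, and there by at most $2|\xi_2|$. So $\mathbb E\|z-T\xi\|^2\le4\xi_2^2\eta$. The Lipschitz bound and Minkowski's inequality prove part 3. ∎

### A.5 Proof of Theorem 4.2

**Step 1: Basic properties.** Since $\tilde y\in\mathcal C_0$, the output lies in $\mathcal C_\epsilon$. On $\mathcal C_\epsilon$ we have $\Pi z=z$ and $\psi(z)=0$, so $g_*$ is faithful. It is equivariant because $\Pi$ is equivariant and $\psi$ is invariant. Since $d_s(\tilde y)=1$ and $\psi(z)\le d_s(z-\Pi z)$,
$$P_Vg_*(z)=P_Vz,\qquad d_s(g_*(z))\le d_s(z)\quad\text{for all }s.\tag{8}$$

**Step 2: The Lipschitz constant.** For $r\in N$, equations (4) and (5) give
$$\sigma|d_s(r)|\le\frac{\|P_Ne_s\|\,\|r\|}{\tau_s\sigma}=\sqrt{1/\tau_s-1}\,\|r\|\le\sqrt{L_*^2-1}\,\|r\| .$$
Given $z,z'$, put $v=\Pi z-\Pi z'$ and $r=z-z'-v\in N$. Adding the variational inequalities of the two projections gives $\langle v,r\rangle\ge0$. Hence $\|v\|^2+\|r\|^2\le\|z-z'\|^2$. Also $|\psi(z)-\psi(z')|\le\max_s|d_s(r)|$. By Cauchy–Schwarz,
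$$\|g_*(z)-g_*(z')\|\le\|v\|+\sqrt{L_*^2-1}\,\|r\|\le L_*\|z-z'\| .\tag{9}$$

**Step 3: Averaging over batches.** Let $\mu_{sc}=\mathbb E[f\mid s,c]$, and let $u_{sc}$ be the expected mean of $g_*(z)$ on cell $(s,c)$. Taking expectations in the constraints and in (8) gives
$$|u_{sc}-u_{tc}|\le\epsilon,\qquad u_{s1}-u_{s0}\le\mu_{s1}-\mu_{s0}.$$
Split $g_*(z)-y$ into its $V$-component and its cell means. By (8), (2) and Jensen's inequality,
$$J_{g_*}(f)\ge(1-1/\nu)W(f)+\sum_{s,c}\pi_{sc}(u_{sc}-c)^2 .\tag{10}$$

**Step 4: The label-free predictor.** Let $\operatorname{clip}$ denote truncation to $[0,1]$, and set
$$u'_{s0}=\operatorname{clip}(u_{s0}),\qquad u'_{s1}=\max\{\operatorname{clip}(u_{s0}),\operatorname{clip}(u_{s1})\}.$$
Both expressions are 1-Lipschitz in $(u_{s0},u_{s1})$ for the maximum norm, so $|u'_{sc}-u'_{tc}|\le\epsilon$. Moreover,
$$|u'_{sc}-c|\le|u_{sc}-c|,\qquad0\le u'_{s1}-u'_{s0}\le(u_{s1}-u_{s0})_+\le(\mu_{s1}-\mu_{s0})_+ .$$
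Hence there is $t_s\in[0,1]$ with $u'_{s1}-u'_{s0}=t_s(\mu_{s1}-\mu_{s0})$. Put $a_s=u'_{s0}-t_s\mu_{s0}$.

The network $\tilde f=a_S+t_Sf$ has cell means $u'_{sc}$, so it is $\epsilon$-fair. It also satisfies $W(\tilde f)\le W(f)$. By (10),
$$R(\tilde f)=W(\tilde f)+\sum_{s,c}\pi_{sc}(u'_{sc}-c)^2\le\frac\nu{\nu-1}J_{g_*}(f).$$
This proves part 1.

**Step 5: Fair networks.** If $f$ is $\epsilon$-fair, then $w=P_Vz+\mathbb Ez$ lies in $\mathcal C_\epsilon$, so $g_*(w)=w$. We have
$$\mathbb E\|w-y\|^2\le W(f)+\|\mathbb Ez-y\|^2=R(f),\qquad \mathbb E\|z-w\|^2=\frac1n\sum_{s,c}\operatorname{Var}(f\mid s,c)\le\frac{R(f)}\nu .$$
Applying Minkowski's inequality to $\|g_*(z)-y\|\le\|w-y\|+L_*\|z-w\|$ proves part 2. ∎

### A.6 Proof of Corollary 4.3

**Step 1: Consequences of the two theorems.** At $\epsilon=0$ we have $\mathrm{OPT}(\mathcal D_*)=\sigma^2$. The constant network $\bar p$ has training loss $\sigma^2$ under any faithful layer, so soundness is at most one. Theorems 4.1 and 4.2 now give every claim except the lower bound of part 2 when $\gamma=\gamma(L)<1$.

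**Step 2: An interpolating layer.** Since $\nu\ge2$, there is $\chi\in\mathbb R^n$ with mean $0$ and mean square $1$ on every cell. The vector $\omega=\gamma\mathbf 1+\sqrt{\gamma(1-\gamma)}\,\chi$ has mean $\gamma$ and mean square $\gamma$ on every cell. Define
$$g(z)_i=(\Pi z)_i+\omega_i\,\psi(z)\,\tilde y_i .$$
The vector $(\omega_i\tilde y_i)_i$ lies in $\mathcal C_0$ and has norm $\sqrt\gamma\,\sigma$. So $g$ is a faithful layer. The argument for (9) bounds its Lipschitz constant by $\sqrt{1+\gamma(L_*^2-1)}=L$.

**Step 3: Its loss.** Put $D_i=(\Pi z)_i-y_i$ and $G_i=\psi(z)\tilde y_i$. Scores are exchangeable within cells, so the law of $(D_i,G_i)$ depends only on the cell of $i$. The average of $\mathbb E(D_i+\omega_iG_i)^2$ over a cell is therefore
$$\mathbb ED_i^2+2\gamma\,\mathbb ED_iG_i+\gamma\,\mathbb EG_i^2=(1-\gamma)\mathbb ED_i^2+\gamma\,\mathbb E(D_i+G_i)^2 .$$
Thus $J_g=(1-\gamma)J_\Pi+\gamma J_{g_*}\ge\gamma(1-1/\nu)\,\mathrm{OPT}$. ∎

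### A.7 Proof of Theorem 5.1

Since $g$ fixes more than one point, $L\ge1$. For any $w\in\mathcal C_0\cap[0,1]^n$, possibly depending on $z$, we have $\|g(z)-z\|\le(L+1)\|z-w\|$. Hence
$$\sqrt{J_g(f)}\le\sqrt{R(f)}+2L\sqrt{\mathbb E\|z-w\|^2}.\tag{11}$$

**Step 1: The fair optimum in Design A.** Let $X=\mathbf 1\{Y=1\}$, except that $X\sim\mathrm{Bernoulli}(\delta)$ on cell $(2,b)$. Every network has the form $a_s+t_sX$. Fairness on the labels $0$, $b$ and $1$ requires
$$|a_2-a_1|\le\epsilon,\qquad|a_2-a_1+\delta t_2|\le\epsilon,\qquad|a_2-a_1+t_2-t_1|\le\epsilon .$$
So $|t_2|\le2\epsilon/\delta\le1/20$ and $|t_1|\le|t_2|+2\epsilon\le1/10$. Counting only the labels $0$ and $1$, every fair network has risk at least
$$\sum_s\tfrac16\big(a_s^2+(1-a_s-t_s)^2\big)\ge\sum_s\tfrac1{12}(1-t_s)^2\ge\tfrac16\big(\tfrac9{10}\big)^2 .$$

**Step 2: A nearly fair network in Design A.** Take $f=b/2+(1-b/2)X$. Its squared error is $b^2/4$ when $X=0$, an event of probability at most $2/3$. Otherwise the error is zero, except on an event of probability $\delta/6$ where it is at most one. Thus $R(f)\le(b^2+\delta)/6$.

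Let $\hat\delta$ be the sample mean of $X$ on cell $(2,b)$. Obtain $w$ from $z$ by adding $(1-b/2)\hat\delta$ on cell $(1,b)$. Then $w\in\mathcal C_0\cap[0,1]^n$ and
$$\mathbb E\|z-w\|^2\le\tfrac16\mathbb E\hat\delta^2\le\tfrac16(\delta^2+\delta/\nu).$$
Substituting in (11) and dividing by $\sqrt{\mathrm{OPT}}$ proves the first bound.

**Step 3: The fair optimum in Design B.** Let $X=Y$ if $A=B$, and $X=0$ otherwise. Every network has zero separation on the profiles $+-$ and $-+$. Call its other two separations $d_{++}$ and $d_{--}$. Since $Y$ is independent of the profile, $\bar d=(d_{++}+d_{--})/4$.

For each attribute, subtract the signed gap on label $0$ from that on label $1$. For a fair network this gives
$$\left|\frac{d_{++}/4}{\frac12+\delta}-\frac{d_{--}/4}{\frac12-\delta}\right|\le2\epsilon,\qquad\left|\frac{d_{++}/4}{\frac12-\delta}-\frac{d_{--}/4}{\frac12+\delta}\right|\le2\epsilon .$$
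The two expressions inside the absolute values differ by $2\delta\bar d/(\frac14-\delta^2)$. Hence $|\bar d|\le\epsilon/(2\delta)\le1/80$. By (3), $\sqrt{\mathrm{OPT}}\ge79/160$.

**Step 4: A nearly fair network in Design B.** Take $f=X$ if $A=B$, and $f=1/2$ otherwise. Then $R(f)=1/8$. Let $q_i$ be the mass of the profile of position $i$, and put
$$w_i=\frac12+\Big(y_i-\frac12\Big)\Big(\frac12+\frac{A_iB_i}{8q_i}\Big).$$
Within each label, $A_iB_i/q_i$ has mean zero given either value of either attribute. So $w\in\mathcal C_0$.

The last factor in $w_i$ equals $1$ when $A_i=B_i$, and equals $\pm2\delta/(1\pm4\delta)$ on the other two profiles. Hence $w\in[0,1]^n$ and
$$\|z-w\|^2=\frac{\delta^2}{2(1-16\delta^2)}\le\delta^2 .$$
By (11), $\sqrt{\operatorname{snd}(g)}\le\frac{160}{79}\big(8^{-1/2}+2L\delta\big)\le0.72+5L\delta$. ∎

### A.8 Proof of Theorem 5.2

**Step 1: Construction.** The function $\Gamma$ is a seminorm that vanishes on constant vectors. By Cauchy–Schwarz, $\Gamma(v)\le\sqrt{2/\alpha}\,\|v\|$. Define
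$$u=\operatorname{clip}(z)-\tfrac12\mathbf 1,\qquad\theta(u)=\frac{\epsilon}{\max\{\epsilon,\Gamma(u)\}},\qquad g(z)=\tfrac12\mathbf 1+\theta(u)\,u .$$
This map takes values in $\mathcal C_\epsilon$ and fixes $\mathcal C_\epsilon\cap[0,1]^n$.

**Step 2: The Lipschitz constant.** From the definition of $\theta$,
$$|\theta(u)-\theta(u')|\le\theta(u')\,\Gamma(u-u')/\epsilon .\tag{12}$$
Since $\theta\le1$ and $\|u\|\le1/2$, it follows that
$$\|\theta(u)u-\theta(u')u'\|\le\|u-u'\|+\frac{\Gamma(u-u')}{2\epsilon}.$$
Truncation is 1-Lipschitz, which gives the stated constant.

**Step 3: Soundness.** Given a network $f$, put $\tilde f=\frac12+\theta(\mathbb Eu)\big(\operatorname{clip}(f)-\frac12\big)$. This network is $\epsilon$-fair. Let $\tilde z$ be its score vector. Applying (12) with $u'=\mathbb Eu$ gives
$$\|g(z)-\tilde z\|\le\frac{\Gamma(\tilde z-\mathbb E\tilde z)}{2\epsilon}.$$
Each of the $M$ gaps is a linear form with coefficients at most $1/(\alpha n)$ in absolute value, and the coordinates of $\tilde z$ are independent. Therefore
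$$\mathbb E\,\Gamma(\tilde z-\mathbb E\tilde z)^2\le\frac{M}{\alpha^2n^2}\sum_i\operatorname{Var}(\tilde z_i)\le\frac{M\,R(\tilde f)}{\alpha^2n}.$$
Minkowski's inequality now gives
$$\sqrt{J_g(f)}\ge\Big(1-\frac{\sqrt{M/n}}{2\alpha\epsilon}\Big)\sqrt{R(\tilde f)} .$$
If the factor in parentheses is negative, the claim is trivial. Otherwise it follows from $R(\tilde f)\ge\mathrm{OPT}$. ∎
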